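# Exact junction tree expanders for decomposable graphs of bounded clique size

Claude

*Autonomous unpublished manuscript*

## Abstract

A junction tree expander adds one vertex to the decomposable graph underlying a junction tree. Repeated expansion is known to reach every junction tree with positive probability. In this paper we construct an expander that reaches every junction tree with cliques of size at most $k$ with *exactly a prescribed probability*. For fixed $k$, its transitions can be evaluated in polynomial time and drawn in expected polynomial time. The final number of vertices is given in advance. The target is defined by positive rational weights on complete sets, under which the vertices still to be added fall into a bounded number of interchangeable classes. This covers the uniform distributions on graphs and on junction trees. The expander may be started from any junction tree within the clique bound, and it then produces the conditional target. With one class, the running time has exponent $O(k2^k)$. Under the randomized exponential time hypothesis this order is optimal for weighted targets and arbitrary starting graphs, even for approximate sampling by any method. Without a clique bound, the transition probabilities are #P-hard to compute already for the uniform distribution on graphs.

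## 1 Introduction

Decomposable graphs are a standard model space in Bayesian structure learning, because their marginal likelihoods factorize over cliques and separators [Dawid and Lauritzen, 1993]. The space is too large to be listed, and computations are usually carried out on junction trees. Examples are the Markov chain of Green and Thomas [2013] and the exponential-time dynamic programs of Kangas et al. [2015].

Olsson et al. [2018, 2019] grow a junction tree one vertex at a time and use this *junction tree expander* as a proposal in sequential Monte Carlo (SMC). Their characterization theorem says that every junction tree can be reached from the one-vertex tree. It is Theorem 3 in the original manuscript on junction tree expanders and Theorem 2 in Olsson et al. [2018]. The theorem gives no control of the probabilities. It also does not carry over to other starting trees, from which some extensions of the current graph cannot be reached.

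Exact samplers are known when no part of the graph is prescribed. Hébert-Johnson et al. [2023] count and sample decomposable graphs on $p$ vertices, with any clique bound, in $O(p^7)$ arithmetic operations. Zou et al. [2026] treat all classes of bounded treewidth definable in monadic second-order logic, but exclude prescribed edges and non-edges. Kůla et al. [2025] allow such evidence in two-variable logic when the prescribed pairs form a graph of bounded treewidth. These results do not supply an exact expander, for which every pair of vertices already present is prescribed and an unbounded number of vertices remains to be added.

Our main result, Theorem 2, gives such an expander for every fixed clique bound, provided the remaining vertices form boundedly many interchangeable classes. It replaces positive probability by the exact target probability, from every starting tree, in polynomial time. Theorem 7 shows that the exponent has the right order for weighted targets, under the randomized exponential time hypothesis.

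The passage from counting to sampling is classical [Jerrum et al., 1986], as is the use of look-ahead in SMC [Lin et al., 2013]. The new parts are the algorithm that sums over all decomposable extensions of a given graph and the matching lower bound. The algorithm uses two known tools: the Euler characteristic of a decomposable graph, and the matrix-tree theorem in the low-rank form familiar from multivariate Lagrange inversion [Good, 1960].

Section 2 fixes the notation. The expander and the main theorem are given in Section 3, and the counting method in Section 4. Section 5 draws the consequences for SMC, Section 6 contains the lower bounds, and Section 7 discusses what remains open. Proofs are collected in Appendix A and auxiliary facts in Appendix B.

## 2 Preliminaries

### Graph theory and notation

Graphs have *vertices* and trees have *nodes*. We write $[i]=\{1,\dots,i\}$, and $G\le H$ when $G$ is an induced subgraph of $H$; then $H$ is an *extension* of $G$. A set is *complete* if its vertices are pairwise adjacent, and a *clique* is a maximal complete set. The set of vertices outside $D$ with a neighbor in $D$ is $N(D)$. A *branch* is a nonempty connected set $D$ such that $N(D)$ is complete.

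**Definition 1 (Junction tree).** A junction tree of a graph is a tree on its cliques in which the cliques containing any given vertex form a subtree. A graph is *decomposable* if it has a junction tree.

We use the following standard facts [Lauritzen, 1996]. A graph is decomposable exactly when it has no chordless cycle of length at least four. Equivalently, it can be built by repeatedly adding a vertex joined to a complete set. In particular, it has no more cliques than vertices.

Fix $k\ge2$. Let $\mathcal G_i^k$ be the set of decomposable graphs on $[i]$ with cliques of size at most $k$, and $\mathcal T_i^k$ the set of their junction trees. The graph of $T$ is $g(T)$, and $\mu(G)$ is the number of junction trees of $G$.

**Theorem 1 (Thomas and Green [2009]).** For a decomposable graph $G$, one can compute $\mu(G)$ in polynomial time and draw a uniform junction tree of $G$ in expected polynomial time.

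### Target distributions

Let $\theta$ assign a positive rational number to each nonempty $A\subseteq[p]$ with $|A|\le k$. Its values are available by look-up and have at most $b$ bits. Time is measured in bit operations. For $H\in\mathcal G_p^k$ put

$$\gamma(H)=\prod_{\emptyset\ne A\text{ complete in }H}\theta(A).$$

This is the usual product of $\phi(C)$ over cliques divided by the product of $\phi(S)$ over separators, where $\phi(A)=\prod_{\emptyset\ne B\subseteq A}\theta(B)$. By Möbius inversion, every positive rational $\phi$ with $\phi(\emptyset)=1$ arises in this way; compare Srebro [2001].

For $\rho\in\{0,1\}$, the target on $\mathcal T_p^k$ is

$$\pi_\rho(T)\propto\gamma(g(T))\,\mu(g(T))^{\rho-1}.$$

The case $\rho=0$ is the target of Olsson et al., whose graph marginal is proportional to $\gamma$. The case $\rho=1$, $\theta\equiv1$ is uniform on junction trees. The *extension sum* of $G\in\mathcal G_j^k$ is

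$$Z_j(G)=\sum_{H\in\mathcal G_p^k:\ G\le H}\gamma(H)\,\mu(H)^\rho. \tag{1}$$

**Definition 2 (Classes and types).** The weight $\theta$ has $q$ *classes beyond* $i$ if $[p]\setminus[i]$ is partitioned into given, possibly empty, sets $W_1,\dots,W_q$ such that $\theta(A)$ depends only on the *type*

$$\big(A\cap[i];\ |A\cap W_1|,\dots,|A\cap W_q|\big).$$

Vertices in $[i]$ are *old*, the others are *new*, and $A\cap[i]$ is the *old part* of $A$.

No symmetry is required among the old vertices. If $\theta$ has $q$ classes beyond $i$, it has $q$ classes beyond every $j\ge i$.

## 3 Expanding a junction tree exactly

### Exact expander steps

*Input:* $T\in\mathcal T_j^k$ with $j<p$. *Output:* $T'\in\mathcal T_{j+1}^k$.

1. Let $G=g(T)$, and give each extension $H\in\mathcal G_p^k$ of $G$ its weight in (1).
2. For $v=1,\dots,j$, decide whether $v$ is joined to $j+1$. Use the conditional probability of this edge under these weights, given the earlier decisions.
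3. Draw $T'$ uniformly from the junction trees of the resulting graph on $[j+1]$.

**Example 1.** Let $k=2$, $p=4$, $\theta\equiv1$ and $\rho=0$. Of the 38 forests on $[4]$, 14 contain the edge $\{1,2\}$, so the first step creates this edge with probability $7/19$.

Suppose that the tree $\{1\}-\{2\}-\{3\}$ has been reached. The last step gives each of the eight neighborhoods of vertex 4 probability $1/8$. The expanders of Olsson et al. cannot produce the neighborhood $\{1,3\}$ from this tree, since their new cliques copy a subtree of the input. An expander that is exact from every start must therefore leave their family.

The next theorem is the main result.

**Theorem 2.** Let $\rho\in\{0,1\}$ and $1\le i<p$, and let $\theta$ have $q$ classes beyond $i$. Start from any $T_{(i)}\in\mathcal T_i^k$ and apply the exact expander for $j=i,\dots,p-1$.

(a) The trees form a Markov chain with kernels

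$$\mathbf K_j(T,T')=\frac{Z_{j+1}(g(T'))}{Z_j(g(T))\,\mu(g(T'))}\;\mathbf 1\{g(T)\le g(T')\}. \tag{2}$$

The last tree has distribution $\pi_\rho$ conditioned on its graph being an extension of $g(T_{(i)})$. For $i=1$ it has distribution $\pi_\rho$.

(b) Each $\mathbf K_j(T,T')$ can be computed exactly in time

$$c(k,q)\,(p+b)^{O(2^k(k+1)^q)},$$

where the constant in the exponent is absolute. Each transition can be drawn exactly within the same bound in expectation.

*Proof.* See Appendix A.

For $\theta\equiv1$ and $i=1$, the choice $\rho=1$ generates every junction tree in $\mathcal T_p^k$ with probability $1/|\mathcal T_p^k|$. The choice $\rho=0$ generates every graph in $\mathcal G_p^k$ with probability $1/|\mathcal G_p^k|$.

Part (a) is a telescoping identity. The substance is part (b), which rests on the following theorem.

**Theorem 3.** Let $\theta$ have classes $W_1,\dots,W_q$ beyond $i$, and put $d=2^k\prod_{c}(1+\min(k,|W_c|))$. For every $G\in\mathcal G_i^k$ and $\rho\in\{0,1\}$, the sum $Z_i(G)$ can be computed in time $c(k,q)(p+b)^{O(d)}$.

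*Proof.* See Appendix A.

## 4 Counting the extensions of a decomposable graph

Deleting a separator of $G$ may leave many components, and the new vertices can link these in any tree-like pattern. A direct recursion would have to remember a subset of the components. We instead build one piece for each component and count the ways of linking the pieces by a determinant.

**Definition 3 (Scaffold).** A scaffold is a rooted tree in which each node $x$ has a *block* $R_x$, a *base* $S_x$ and a *bag* $B_x=R_x\cup S_x$. The root has an empty bag. The other blocks are nonempty, partition $[p]$ and identify their nodes. The base of each non-root node is a *site* of its parent. The only site of the root is $\emptyset$. The sites of any other node $x$ are

- under rule $0$, the subsets of $B_x$ that meet $R_x$;
- under rule $1$, the proper subsets of $B_x$.

The *graph* of a scaffold joins two vertices when they share a bag.

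The next theorem converts sums over graphs and over junction trees into sums over scaffolds. Write $r$ for the number of non-root nodes.

**Theorem 4.** The graph of a scaffold is decomposable, and each of its complete sets lies in a bag. For $H\in\mathcal G_p^k$ the following hold.

(a) Every scaffold with graph $H$ satisfies $\gamma(H)=\prod_x\phi(B_x)/\phi(S_x)$.

(b) The sum of $(-1)^{p-r}$ over the rule 0 scaffolds with graph $H$ is $1$.

(c) The sum of $1/r$ over the rule 1 scaffolds with graph $H$ whose root has one child is $\mu(H)$.

*Proof.* See Appendix A.

Now fix $G\in\mathcal G_i^k$ and a rule. A type is *admissible* if it is the type of a subset of $[p]$ of size at most $k$. For a complete set $C$ of $G$, let $\Gamma(C)$ be the set of admissible types with old part contained in $C$. Then $|\Gamma(C)|\le d$.

**Definition 4 (Piece).** A piece is a rooted tree of blocks, bases and bags in which every base below the top node is a site of its parent. The blocks are disjoint nonempty subsets of $[p]$ that avoid the top base. The top base consists of old vertices and of *placeholders*, which are formal vertices numbered $1,2,\dots$ within each class. Placeholders count in types as members of their class, and all bags have admissible type.

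A piece is *free* if it has one node and its block contains no old vertex. For a branch $D$ of $G$, it is a *$D$-piece* if

- the top base has old part $N(D)$;
- the old vertices in the blocks are exactly those of $D$;
- every bag meets $D$;
- the pairs of old vertices sharing a bag are exactly the edges of $G[D\cup N(D)]$.

Given a top node and a collection of pieces, an *attachment* assigns to each piece a site having the type of its top base. The site may belong to the top node or to any node of a piece, and sites of different nodes are distinct. The attachment is *acyclic* if following the assignments leads from every piece to the top node.

**Theorem 5.** The $D$-pieces correspond bijectively to the following data, where no new vertex occurs in two blocks:

1. a top node whose base has old part $N(D)$ and whose bag has old part $C$, for a complete set $C$ of $G$ with $N(D)\subsetneq C\subseteq N(D)\cup D$;
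2. one $D'$-piece for each component $D'$ of $G[D\setminus C]$;
3. a set of free pieces whose bases have old parts contained in $C$ and meeting $D$;
4. an acyclic attachment.

The same holds for scaffolds whose graph is an extension of $G$ in $\mathcal G_p^k$. There the top node is the root, $C=\emptyset$, the sets $D'$ are the components of $G$, and the free pieces contain no old vertices. Both bijections preserve the types of all blocks, bases and sites.

*Proof.* See Appendix A.

The number of acyclic attachments depends on the pieces only through boundedly many additive statistics.

**Theorem 6.** Consider data as in items 1–3 of Theorem 5, with $n$ pieces whose top bases have types $\sigma_1,\dots,\sigma_n$. For $\tau\in\Gamma(C)$, let $a^l_\tau$ be the number of sites of type $\tau$ in piece $l$, where $l=0$ denotes the top node. Put $t=\sum_{l=0}^na^l$ and $\Gamma_t=\{\tau:t_\tau>0\}$.

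If some $\sigma_l\notin\Gamma_t$, there is no attachment. Otherwise the number of acyclic attachments is

$$\prod_{l=1}^nt_{\sigma_l}\ \sum_{\psi}\operatorname{sgn}(\psi)\prod_{\tau\in\Gamma_t}\Big(\mathbf 1\{\psi(\tau)=\tau\}-\frac{e_\tau}{t_{\psi(\tau)}}\Big),\qquad e_\tau=\sum_{l\ge1:\ \sigma_l=\tau}a^l_{\psi(\tau)}, \tag{3}$$

where $\psi$ runs over the permutations of $\Gamma_t$.

*Proof.* See Appendix A.

With one type and one site per item, (3) is Cayley's formula $(n+1)^{n-1}$.

## 5 Consequences for particle approximation

The SMC scheme of Olsson et al. has unnormalized graph targets $\gamma_j$ and backward kernels $\mathbf R_j$. A move from $T$ to $T'$ receives the weight

$$\frac{\mu(g(T))\,\gamma_{j+1}(g(T'))\,\mathbf R_j(T',T)}{\mu(g(T'))\,\gamma_j(g(T))\,\mathbf K_j(T,T')}.$$

Take $\gamma_j=Z_j$, and let $\mathbf R_j(T',\cdot)$ be uniform on the junction trees of the graph that $g(T')$ induces on $[j]$. By (2), every weight equals one. Under the assumptions of Theorem 2, a single particle is therefore an exact draw.

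A posterior usually distinguishes all vertices. Theorem 2 then applies with the horizon $j+\ell$ in place of $p$ and with $\ell$ singleton classes. For fixed $k$ and $\ell$, and rational weights, it gives the exact $\ell$-step look-ahead proposal in polynomial time.

## 6 Lower bounds

The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT with $M$ clauses in time $O(2^{\delta M})$. This is equivalent to the formulation with variables, by Impagliazzo et al. [2001].

For $q=1$, the exponent in Theorem 2 is $O(k2^k)$. The next theorem matches it.

**Theorem 7.** Assume rETH. There is a constant $c>0$ such that the following holds for every $k\ge5$ and $\kappa\ge1$. Suppose that an algorithm with expected running time $O((p+b)^\kappa)$ performs one of the following tasks, for $\rho=0$, all $G\in\mathcal G_i^k$ and all $\theta$ with one class beyond $i$:

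(a) computing $Z_i(G)$;

(b) evaluating the kernels (2);

(c) drawing an extension of $G$ within total variation distance $1/2$ of the distribution $\gamma(H)/Z_i(G)$.

Then $\kappa\ge c\,k2^k$.

*Proof.* See Appendix A.

The clique bound cannot be dropped, even for one step and without weights.

**Theorem 8.** For $k=p=i+1$, $\theta\equiv1$ and $\rho=0$, computing $Z_i(G)$ or evaluating (2) is #P-hard under Turing reductions.

*Proof.* See Appendix A.

Some restriction on the weights is needed as well. Maximizing a sum of zero–one edge weights over $\mathcal G_p^3$ is NP-hard [Srebro, 2001, Theorem 1]. Set $\theta=2^{p^2}$ on the pairs of weight one and $\theta=1$ elsewhere. For $\rho=0$, the maximum is then the integer part of $p^{-2}\log_2Z_1$.

## 7 Discussion and open problems

For bounded cliques and boundedly many classes of remaining vertices, junction tree expansion can be made exact from every starting tree in polynomial time. The result concerns complexity, and the algorithm is not practical for large $k$. When only an unconditioned uniform graph is wanted, the sampler of Hébert-Johnson et al. [2023] is faster.

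Theorem 7 uses non-constant weights. We do not know whether the uniform distribution admits an exponent independent of $k$. Theorem 8 concerns exact evaluation, and leaves open approximate sampling of uniform extensions with unbounded cliques.

## Appendix

### A

**Proof of Theorem 2.** In step 2, the probabilities of the decisions leading to a graph $G'$ multiply to $Z_{j+1}(G')/Z_j(G)$. Step 3 then gives (2). By induction, for $j>i$ a tree $T$ whose graph extends $g(T_{(i)})$ has probability

$$\frac{Z_j(g(T))}{Z_i(g(T_{(i)}))\,\mu(g(T))}.$$

Since $Z_p(H)=\gamma(H)\mu(H)^\rho$, part (a) follows.

The kernel is evaluated by Theorems 1 and 3. To draw from it, we need the sum (1) restricted to graphs in which $j+1$ is joined to all of $A$ and to none of $A'$, for disjoint $A,A'\subseteq[j]$. Make $j+1$ a class of its own, so that $d\le2^{k+1}(k+1)^q$. Multiply $\theta(\{v,j+1\})$ by $z$ for $v\in A$ and by $1/z$ for $v\in A'$.

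Now $Z_j(G)$ is a Laurent polynomial in $z$ with exponents between $-|A'|$ and $|A|$, and the restricted sum is its coefficient of $z^{|A|}$. We find it by applying Theorem 3 at $z=1,\dots,j+1$ and interpolating. Each decision is then a coin with a known rational bias, which can be drawn from fair bits by rejection. ∎

**Proof of Theorem 3.** Use rule $\rho$ and give each non-root node the weight $\zeta\phi(B_x)/\phi(S_x)$. This weight depends only on types, so it is also defined for pieces. The weight of a scaffold or piece is the product over its nodes.

Let $F(\xi,\zeta)$ be the total weight of the scaffolds whose graph is an extension of $G$ in $\mathcal G_p^k$, with an extra factor $\xi$ for each child of the root. By Theorem 4,

$$Z_i(G)=(-1)^pF(1,-1)\quad(\rho=0),\qquad Z_i(G)=\sum_{r=1}^p\frac1r\,[\xi^1\zeta^r]F\quad(\rho=1).$$

The degree of $F$ in each variable is at most $p$, so it suffices to evaluate $F$ for $\xi,\zeta\in[p+1]$. We realize the factor $\xi$ by giving the root $\xi$ copies of its site. There are at most $p$ other nodes, so all site counts are at most $\Lambda=2^kp+p+1$.

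*The table.* For a branch $D$ and a type $\sigma$, define

$$P_{D,\sigma}(X,Y)=\sum_{u}\ \prod_c\frac{X_c^{u_c}}{u_c!}\ \sum\ \text{weight}\cdot\prod_{\tau\in\Gamma(N(D))}Y_\tau^{a_\tau}.$$

Here $0\le u_c\le|W_c|$. The inner sum is over the $D$-pieces with top base of type $\sigma$ whose new vertices form a fixed set with $u_c$ members of class $c$. The number of sites of type $\tau$ is $a_\tau$. By symmetry, the choice of the fixed set is immaterial. In all products we discard terms of degree above $|W_c|$ in some $X_c$.

*The recursion.* We treat the branches in order of size. Fix $D$, $\sigma$ and a set $C$ as in Theorem 5. Let $P_0$ be the analogous polynomial for the top node, and $P_{\mathrm{free},\tau}$ the one for a permitted free piece with base type $\tau$. Both record all site types in $\Gamma(C)$, and both have at most one explicit term for each $u$.

The polynomial of a $D'$-piece also records all its sites with type in $\Gamma(C)$. Indeed, the old part of such a site lies in $C\cap(D'\cup N(D'))=N(D')$.

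For every $t\in\{0,\dots,\Lambda\}^{\Gamma(C)}$ and every permutation $\psi$ of $\Gamma_t$, do the following with further variables $E_\tau$.

1. For $\bullet=\mathrm{free}$ and for each component $\bullet=D'$, form
$$\widetilde P_\bullet=\sum_{\tau\in\Gamma_t}t_\tau\,P_{\bullet,\tau}\big|_{Y_{\psi(\tau)}\mapsto Y_{\psi(\tau)}E_\tau}.$$
2. Take the coefficient of $Y^t$ in $P_0\exp(\widetilde P_{\mathrm{free}})\prod_{D'}\widetilde P_{D'}$.
3. Replace each monomial $E^e$ by $\operatorname{sgn}(\psi)\prod_{\tau\in\Gamma_t}(\mathbf 1\{\psi(\tau)=\tau\}-e_\tau/t_{\psi(\tau)})$.
4. Multiply by $\prod_{\tau\in\Gamma(N(D))}Y_\tau^{t_\tau}$.

By the product and exponential formulas for labeled objects, step 2 enumerates the data in items 1–3 of Theorem 5 that have total site vector $t$ and base types in $\Gamma_t$. The exponential formula applies because each free piece contains a new vertex in its block. Each choice of data appears with its weight times $\prod_lt_{\sigma_l}E^e$, where $e$ is as in (3).

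By Theorem 6, step 3 summed over $\psi$ counts each choice once per acyclic attachment. By Theorem 5, summing the results over $\psi$, $t$ and $C$ gives $P_{D,\sigma}$. The same computation at the root, with $C=\emptyset$ and without step 4, gives $F(\xi,\zeta)$ as the coefficient of $\prod_cX_c^{|W_c|}/|W_c|!$.

*The cost.* The graph $G$ has at most $2^kp$ complete sets. Each branch is a component left by deleting one of them, so there are at most $2^kp^2$ branches. There are at most $(\Lambda+1)^dd!$ pairs $(t,\psi)$. At most $d$ classes are nonempty, so each polynomial has at most $(\Lambda+1)^{3d}$ coefficients. The exponential series can be cut after its $p$th power. Hence $c(k,q)p^{O(d)}$ arithmetic operations suffice.

At most $2^kpd$ values of $\theta$ are used. Each weight is a power of $\zeta$ times a product of at most $2^kp$ of these values. The only other denominators come from factorials and from the $t_\tau$. Thus all numbers have $c(k,q)(p+b)^{O(1)}$ bits. ∎

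**Proof of Theorem 4.** List the nodes with parents before children. The graph is built by successively adding the complete set $R_x$, joined to the complete set $S_x$. Hence it is decomposable. The complete sets created at $x$ are the subsets of $B_x$ not contained in $S_x$. This proves the opening assertion and (a).

A vertex in a base lies in the bag of the parent. Therefore:

> (∗) The nodes whose bags contain a given vertex form a subtree, whose top node has the vertex in its block.

(b) For a branch $Q$ of $H$, define a *$Q$-tree* to be a rooted tree of blocks and bases obeying rule 0, with top base $N(Q)$, whose blocks partition $Q$ and whose bags generate $H[Q\cup N(Q)]$. Its sign is $\prod_x(-1)^{|R_x|-1}$. We show by induction on $|Q|$ that these signs sum to one.

The top block $R$ is a nonempty complete subset of

$$L=\{v\in Q: v\text{ is adjacent to all of }N(Q)\}.$$

For a child $x$ of the top node, let $Q_x$ be the union of the blocks in its subtree. By rule 0, $Q_x$ is connected. By (∗), the bags meeting $Q_x$ lie in this subtree and are contained in $Q_x\cup S_x$. Hence $N(Q_x)=S_x\subseteq R\cup N(Q)$. The sets $Q_x$ are thus the components of $H[Q\setminus R]$, and the subtrees are $Q_x$-trees.

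Conversely, take any nonempty complete $R\subseteq L$. Every component $Q'$ of $H[Q\setminus R]$ has its neighborhood in the complete set $R\cup N(Q)$. This neighborhood meets $R$, because $Q$ is connected. So any choice of $Q'$-trees can be placed below $R$.

By induction, the total sign is $\sum_R(-1)^{|R|-1}$, which equals one by Lemma 1(b) and (c). The same argument identifies the subtrees of the root of a scaffold with $Q$-trees for the components $Q$ of $H$. The product of all the signs is $(-1)^{p-r}$, which proves (b).

(c) Delete the root. Neighboring bags are incomparable, since blocks are nonempty and bases are proper subsets of the parent's bag. If one bag were contained in another, (∗) would put it inside the next bag on the path between them. So all bags are incomparable. They are therefore the cliques of $H$, arranged in a rooted junction tree.

Conversely, a rooted junction tree gives exactly one such scaffold, with each base equal to the intersection with the parent. A junction tree with $r$ nodes has $r$ rootings. ∎

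**Proof of Theorem 5.** Take a $D$-piece and let $C$ be the old part of its top bag. The old part of every bag is complete in $G$. Hence $C$ is as in item 1, and every bag meets at most one component $D'$ of $G[D\setminus C]$. Each $D'$ is a branch, since $N(D')\subseteq C$.

As in (∗), the nodes containing any one vertex form a subtree. Since $D'$ is connected, the nodes whose bags meet $D'$ also form a subtree. It avoids the top node of the piece. Let $y$ be its top.

The base $S_y$ avoids $D'$ and $R_y$ meets $D'$, so the old part of $S_y$ lies in $N(D')$. Conversely, a vertex of $N(D')$ lies both in a bag of this subtree and in the top bag of the piece, so it lies in $S_y$.

An old vertex in a block of the subtree lies in $D\setminus C$ and in a bag meeting $D'$, so it belongs to $D'$. Every vertex of $D'$ occurs in the subtree, as does every edge of $G$ with an end in $D'$. The subtree thus becomes a $D'$-piece when the members of $S_y$ that are not old are renamed as placeholders. We rename in increasing order within each class, ordering existing placeholders before actual vertices.

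Any remaining node below the top has old part contained in $C$ and meeting $D$. Its block has no old vertex, since $C$ lies in the top bag. After the same renaming it is a free piece as in item 3. The links that were cut define an acyclic attachment.

Conversely, given the data, place the pieces in order of their distance from the top node in the attachment. Replace the placeholders of each piece by the members of its assigned site that are not old, in the same order. These members come from items already placed, so they do not occur in the blocks of the piece.

In the resulting piece every bag meets $D$. The old pairs sharing a bag are the edges of $G[C]$ and of the graphs $G[D'\cup N(D')]$, and these are all the edges of $G[D\cup N(D)]$. So the result is a $D$-piece. The two constructions are mutually inverse and preserve types.

For scaffolds the argument is the same, without the requirement that bags meet $D$. By Theorem 4, the clique bound is equivalent to the bound on the bags. ∎

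**Proof of Theorem 6.** The first assertion is clear. Otherwise, piece $j$ can be assigned to item $l$ in $a^l_{\sigma_j}$ ways. By Theorem 9, the number of acyclic attachments is

$$\det\big(t_{\sigma_j}\mathbf 1\{j=l\}-a^l_{\sigma_j}\big)_{j,l=1}^n=\prod_jt_{\sigma_j}\cdot\det(I-UV),$$

where $U_{j\tau}=\mathbf 1\{\sigma_j=\tau\}$ and $V_{\tau l}=a^l_\tau/t_\tau$ for $\tau\in\Gamma_t$. Now $\det(I-UV)=\det(I-VU)$, and

$$(VU)_{\tau'\tau}=\frac1{t_{\tau'}}\sum_{l\ge1:\ \sigma_l=\tau}a^l_{\tau'}.$$

Expanding $\det(I-VU)$ over permutations gives (3). ∎

**Proof of Theorem 7.** Take a 3-SAT formula with $M$ clauses and at most $3M$ variables.

*Step 1: a vector equation.* Introduce a zero–one unknown for each literal and two slack unknowns for each clause. Require that complementary literals sum to 1, and that the literals and slacks of each clause sum to 3. This gives $n\le8M$ unknowns and at most $4M$ equations, each with at most five terms.

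Let $C$ be a set of $k-4$ vertices, and put

$$\mathcal S=\{(S,s):S\subseteq C,\ 1\le s\le k-4-|S|\},\qquad\Delta=|\mathcal S|=(k-4)2^{k-5}\ge\frac{k2^k}{160}.$$

Split the equations into $\Delta$ groups of size at most $\lceil4M/\Delta\rceil$, and read each group as the digits of one equation in base 6. No carries occur. Such packing is standard for integer programs with few constraints; see Fomin et al. [2018].

We obtain nonnegative integer vectors $u_1,\dots,u_n,u_*$, indexed by $\mathcal S$, with entries at most $U=6^{\lceil4M/\Delta\rceil}$. The formula is satisfiable exactly when $\sum_{l\in J}u_l=u_*$ for some $J\subseteq[n]$.

*Step 2: an extension problem.* Let $G_0$ consist of the complete set $C\cup\{h,c_0,c_1\}$ and pairwise nonadjacent vertices $x_1,\dots,x_n$ joined to all of it.

For $J\subseteq[n]$, build an extension $H_J$ as follows. Put $c(l)=c_1$ for $l\in J$ and $c(l)=c_0$ otherwise. For each $l$, add a new vertex $w_l$ joined to $C\cup\{h,c(l),x_l\}$. Then, for each $(S,s)\in\mathcal S$, add $u_l(S,s)$ disjoint complete sets of $s$ new vertices, each joined to $S\cup\{h,c(l),x_l,w_l\}$.

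The graph $H_J$ is decomposable with cliques of size at most $k$. Its number $m$ of new vertices and its order $p_0$ do not depend on $J$.

Let $H$ be any decomposable extension of $G_0$ by $m$ vertices, with cliques of size at most $k$. Write $\nu_H(S,s)$ for its number of complete sets of type $(S;s)$. Note that $\sum_{s\ge1}\nu_H(S,s)\le2^km$. Define a linear map on vectors indexed by $\mathcal S$ by

$$(\Phi u)(S,s)=\sum_{(S',s')\in\mathcal S:\ S'\supseteq S}\binom{s'+1}{s+1}u(S',s').$$

It is triangular with unit diagonal, hence injective. Consider the following conditions.

- (I) Every new vertex is adjacent to $h$ and to exactly one of $c_0,c_1$, called its color.
- (II) $\nu_H(S\cup\{x_l\},s)=\nu_{H_\emptyset}(S\cup\{x_l\},s)$ for all $l$, all $S\subseteq C$ and $1\le s\le k-3-|S|$.
- (III) $\nu_H(S\cup\{c_1\},s+1)=(\Phi u_*)(S,s)$ for all $(S,s)\in\mathcal S$.

We claim that some $H$ satisfies (I)–(III) exactly when the formula is satisfiable. Every $H_J$ satisfies (I) and (II), and

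$$\nu_{H_J}(S\cup\{x_l\},s+1)=(\Phi u_l)(S,s)\qquad\text{for }(S,s)\in\mathcal S.$$

So $H_J$ satisfies (III) whenever $J$ is a solution.

Conversely, let $H$ satisfy (I)–(III), and let $X_l$ be the set of new neighbors of $x_l$. Adjacent new vertices have the same color, since otherwise they form a chordless cycle with $c_0$ and $c_1$.

No path with only new interior vertices joins distinct $x_l$ and $x_{l'}$. A shortest such path would be induced, and Lemma 1(a) would make its interior adjacent to both $c_0$ and $c_1$. The sets $X_l$ are therefore disjoint, with no edges between them. By (II) their sizes sum to $m$, so they partition the new vertices.

A complete subset of $X_l$ remains complete when $x_l$, $h$ and its color are added, so it has at most $k-3$ vertices. By (II) with $S=\emptyset$ and Lemma 1(b), $H[X_l]$ has as many components as its counterpart in $H_\emptyset$, namely one. So $X_l$ has a single color.

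Let $J$ be the set of those $l$ for which this color is $c_1$. Then (II) and (III) give $\sum_{l\in J}\Phi u_l=\Phi u_*$. Since $\Phi$ is injective, $J$ is a solution.

*Step 3: weights.* List the equations in (II) and (III) as $\nu_H(S_\alpha,s_\alpha)=n_\alpha$. Each $S_\alpha$ is a complete set of neighbors of $h$, and $|S_\alpha|+s_\alpha\le k-2$. Put

$$\lambda_\alpha=\frac{2n_\alpha+1}{2n_\alpha+3},\qquad f_\alpha(v)=(1+v)\lambda_\alpha^v,\qquad Q_\alpha=(2n_\alpha+1)(n_\alpha+2),\qquad N_\alpha=(p_0^2+5)Q_\alpha.$$

The ratio $f_\alpha(v+1)/f_\alpha(v)$ decreases in $v$. Direct calculation gives $f_\alpha(n_\alpha)\ge(1+1/Q_\alpha)f_\alpha(v)$ for $v=n_\alpha\pm1$, $v\ge0$. Hence

$$f_\alpha(v)^{N_\alpha}\le2^{-p_0^2-5}f_\alpha(n_\alpha)^{N_\alpha}\qquad\text{for integers }v\ge0,\ v\ne n_\alpha. \tag{4}$$

Form $G$ from $G_0$ by adding, for each $\alpha$, $N_\alpha$ old vertices joined exactly to $S_\alpha$. We call them *probes*. Let $i$ be the order of $G$, $p=i+m$, $N=\sum_\alpha N_\alpha$ and $\varepsilon=1/(2^kmN)$. Set $\theta=1$ except on the following types.

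1. It is $z$ on $(\{h\};1)$, $(\{c_0\};1)$ and $(\{c_1\};1)$, and $z^{-2}$ on $(\{c_0,c_1\};1)$.
2. It is $\lambda_\alpha^{N_\alpha}$ on $(S_\alpha;s_\alpha)$.
3. For a probe $y$ of $\alpha$, its values on $(S_\alpha\cup\{y\};r)$ are determined successively, for $0\le r\le k-1-|S_\alpha|$, by
$$\prod_{l=0}^r\theta(S_\alpha\cup\{y\};l)^{\binom rl}=\begin{cases}1,&r\in\{0,s_\alpha\},\\ \varepsilon,&\text{otherwise.}\end{cases}$$

The values in item 3 are integer powers of $\varepsilon$, with exponents bounded in terms of $k$. Let $b_0$ bound the bit length in items 2 and 3. These items contribute a factor of at most $2^L$ to any $\gamma(H)$, where $L=2^kpb_0$. Put

$$z=2^{p^2+L+5},\qquad\Omega=z^{2m}\prod_\alpha f_\alpha(n_\alpha)^{N_\alpha}\ge z^{2m}.$$

Item 1 contributes $z^{2m}$ when (I) holds and at most $z^{2m-1}$ otherwise. There are at most $2^{p^2}$ graphs, so the extensions violating (I) have total weight at most $\Omega/32$.

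Suppose that (I) holds for an extension of $G$, and let $H_0$ be obtained by deleting the probes. A probe of $\alpha$ is not adjacent to $h$, while all its neighbors are. By Lemma 1(a), its neighborhood is a complete set of $H_0$ of some type $(S_\alpha;r)$.

Conversely, such neighborhoods can be chosen independently for all probes. The result is decomposable. It respects the clique bound because each chosen set is complete together with $h$.

Summing the factor from item 3 over the choices for one probe gives a number between $1+\nu$ and $(1+\nu)(1+1/N)$, where $\nu=\nu_{H_0}(S_\alpha,s_\alpha)$. The total weight of the extensions with a given $H_0$ therefore lies between one and three times

$$z^{2m}\prod_\alpha f_\alpha\big(\nu_{H_0}(S_\alpha,s_\alpha)\big)^{N_\alpha}.$$

Call an extension *good* if its $H_0$ satisfies (I)–(III). By (4), the extensions that are not good have total weight at most $\Omega/32+3\Omega/32=\Omega/8$. If the formula is satisfiable, the good ones have total weight at least $\Omega$. Otherwise there are none.

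*Step 4: conclusion.* In case (a), comparing $Z_i(G)$ with $\Omega$ decides the formula.

In case (b), let $H$ be $G$ with $m$ isolated vertices added, and choose a junction tree $T_{(j)}$ of its restriction to each $[j]$. Then

$$\prod_{j=i}^{p-1}\mathbf K_j(T_{(j)},T_{(j+1)})\,\mu(g(T_{(j+1)}))=\frac{\gamma(H)}{Z_i(G)},$$

which yields $Z_i(G)$.

In case (c), a satisfiable formula gives a good output with probability at least $8/9-1/2>1/3$, and goodness can be checked in polynomial time. A constant number of runs, each stopped at a large constant multiple of the expected time bound, decides the formula with bounded error. The same stopping rule applies in (a) and (b).

For fixed $k$, the numbers $p$ and $b$ and the cost of the construction are $O((MU)^{c'})$, with $c'$ absolute. The formula is thus decided in time

$$O\big((MU)^{c''\kappa}\big)=O\big(M^{c''\kappa}\,6^{4c''\kappa M/\Delta}\big),$$

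with $c''$ absolute. By rETH, $4c''\kappa\log_26\ge\delta\Delta$. Since $\Delta\ge k2^k/160$, the theorem follows. ∎

**Proof of Theorem 8.** Computing the number $I$ of independent sets of a bipartite graph with sides $X,Y$ is #P-hard [Provan and Ball, 1983]. For $r=1,2$, form the decomposable graph $G_r$ by adding vertices $h_1,\dots,h_r$ and making $X\cup\{h_1,\dots,h_r\}$ complete. A similar split graph is used for an optimization problem in arXiv:2612.22162.

Join a new vertex $w$ to a set $A$ containing some $h_l$. If the result is decomposable, then $A$ contains all $G_r$-neighbors of each $y\in A\cap Y$, by Lemma 1(a) applied to $y$ and $h_l$. This condition is also sufficient: starting from $X\cup\{h_1,\dots,h_r\}$, we can add $w$ and then the vertices of $Y$, each joined to a complete set.

The condition says that $(A\cap Y)\cup(X\setminus A)$ is independent in the bipartite graph. Hence there are $(2^r-1)I$ valid sets $A$ of this kind.

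A set $A\subseteq X\cup Y$ is valid for $G_1$ exactly when it is valid for $G_2$. Indeed, $h_1$ and $h_2$ are then adjacent and have the same other neighbors, so no chordless cycle of length at least four contains both. The numbers of extensions of $G_2$ and $G_1$ therefore differ by $2I$.

Finally, every nonzero value of (2) equals $1/(Z_i(G)\mu(g(T')))$, so evaluating the kernel yields $Z_i(G)$. ∎

### B

The facts in the following lemma are well known, and we include their short proofs.

**Lemma 1.** In a decomposable graph the following hold.

(a) A vertex outside an induced path that is adjacent to both ends is adjacent to the whole path. In particular, the common neighbors of two nonadjacent vertices form a complete set.

(b) The sum of $(-1)^{|A|-1}$ over the nonempty complete sets $A$ equals the number of components.

(c) For a branch $Q$, the set $L$ of vertices in $Q$ adjacent to all of $N(Q)$ is nonempty and connected.

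*Proof.* (a) Otherwise two consecutive neighbors of the vertex along the path close a chordless cycle of length at least four.

(b) Add the vertices one at a time, each joined to a complete set $S$. The sum and the number of components both increase by one if $S=\emptyset$, and are both unchanged otherwise.

(c) Choose $v\in Q$ with the most neighbors in $N(Q)$, and suppose that it misses $s\in N(Q)$. Take a shortest path from $v$ to $s$ within $Q\cup\{s\}$, and let $u$ precede $s$ on it. By (a), every neighbor of $v$ in $N(Q)$ is adjacent to $u$. So is $s$, which contradicts the choice of $v$. Hence $L\ne\emptyset$. By (a) again, a shortest path within $Q$ between two vertices of $L$ stays in $L$. ∎

**Theorem 9 (Tutte [1948]).** Suppose that a directed multigraph on $\{0,\dots,n\}$ has $m_{jl}$ arcs from $j$ to $l$, with loops allowed. The number of ways to choose one outgoing arc at each $j\ge1$ so that every vertex leads to $0$ is

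$$\det\Big(\mathbf 1\{j=l\}\sum_{l'=0}^nm_{jl'}-m_{jl}\Big)_{j,l=1}^n.$$
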